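# Collapse of the fractal dimensions of robust extended states on partially disordered random regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the extended states of a partially disordered random regular graph stay robust when the disorder amplitude $W$ grows with the number of nodes $N$. The degree $d\ge3$ and the fraction $0<\beta<1$ of disordered nodes are fixed. We prove that for large $N$ and $W\ge N^{40\ln d/\ln\ln N}$, all but an arbitrarily small expected fraction of the eigenvectors have an entry larger than a fixed negative power of $W$. If also $W=N^{o(1)}$, every fractal dimension $D_q$ with $q>1$ therefore tends to zero for almost all states, however small $\beta$ is. When $(1-\beta)(d-1)$ is large, the bound is sharp up to its exponent. In that case, for $N^{40\ln d/\ln\ln N}\le W\le N$, most states of the central band have $D_q\asymp\ln W/\ln N$ for each $q>1$, and $D_q\to1$ for each $0<q<1$.

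## 1 Introduction

Whether the extended states of the Anderson model on a random regular graph (RRG) are ergodic has been debated for more than a decade [1, 2]. The usual test is the fractal dimension $D_2$. Without disorder, all eigenvectors are known to be flat up to logarithms [3]. Quantum ergodicity has been proved at weak disorder [4]. For Gaussian disorder and large degree, a mobility edge has been proved for intensities averaged over an energy window [5]. The last two results do not determine $D_2$.

Valba and Gorsky [6] observed that a band of extended states survives when strong disorder acts only on a fraction $\beta$ of the nodes. Kochergin, Khaymovich, Valba and Gorsky [7] explained why: as $W\to\infty$ the dirty nodes drop out, and the states live on the clean subgraph. They take $D_2>0$ as the meaning of delocalization, find it at every amplitude they simulate, up to $W\approx N$, and leave ergodicity open.

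In this paper we show that this robustness is not uniform in $W$. For every $d\ge3$ and $0<\beta<1$, there is a range of amplitudes growing with $N$ in which $D_2\to0$ for almost all eigenvectors. For large clean branching number we also identify what survives. The dimensions with $q<1$ keep their ergodic value, while in a wider range of amplitudes those with $q>1$ are of order $\ln W/\ln N$. In particular, at $W=N^w$ with small $w>0$, most band states are extended and non-ergodic.

The heuristic reason is as follows. A ball of dirty nodes of radius $k$, whose central potential is close to $E$, is a resonator coupled to the band with strength $W^{-k}$. For some $k\asymp\ln N/\ln W$, its width matches the level spacing up to a power of $W$. Such balls have probability about $\beta^{d^k}$, so there are enough of them once $\ln W\gg\ln N/\ln\ln N$.

To turn this into a statement about typical eigenvectors, one would normally need control of the spectrum on the scale of the level spacing. We avoid that by counting. If many eigenvectors were flat, moving dirty balls next to them would produce more than $N$ eigenvectors.

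The closest earlier work concerns weighted Erdős–Rényi graphs. There, cavity computations [8, 9] predict that weak links lower $D_q$ at large $q$ while $D_1=1$. In our model every link has strength one, and the statements are proved. For the clean subgraph, absolutely continuous spectrum of percolated trees is due to Bordenave [10] and to Arras and Bordenave [11]. We borrow from them the comparison with the semicircle law and the exclusion of eigenvalues of finite trees. We also use spectral averaging [12], a determinant argument modelled on Lück's [13], and local resampling in the spirit of [14].

Section 2 defines the model and states the results. Section 3 derives the lower bound on the largest entry, which is the main result. Section 4 proves the complementary delocalization bounds, and Section 5 concludes. Two lemmas are proved in the Appendices.

## 2 Limits of robustness in the partially disordered RRG

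### 2.1 The model

Fix $d\ge3$ and $0<\beta<1$, and let $N\to\infty$ with $Nd$ even. Let $A$ be the adjacency matrix of a uniformly random simple $d$-regular graph on $N$ nodes. Each node is independently *dirty* with probability $\beta$, and *clean* otherwise. (In [7] the number of dirty nodes is fixed at $\beta N$.) The Hamiltonian is
$$H=A+V,\tag{1}$$
where the diagonal entries $V_x$ vanish on clean nodes and are independent and uniform on $[-W/2,W/2]$ on dirty nodes.

Let $(E_n,\psi_n)$ be any measurable choice of a real orthonormal eigenbasis. The fractal dimensions are
$$D_q(\psi)=\frac{\ln\sum_x|\psi(x)|^{2q}}{(1-q)\ln N},\tag{2}$$
with $D_1$ defined by continuity. We write $\kappa=(1-\beta)(d-1)$ for the clean branching number.

The proofs take place in the pairing model, where the $Nd$ half-edges are matched uniformly and a loop adds $2$ to the diagonal of $A$. This multigraph is simple with probability bounded below, and is then uniform [15]. It therefore suffices to prove our statements there. The $r$-neighbourhood of a given node or edge fails to be a tree with probability $O(d^{2r}/N)$.

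We use the weak-type inequality for Stieltjes transforms [16]. For any real symmetric $H$, any vectors $u,u'$ and any $\eta\ge0$,
$$\big|\{E:|\langle u,(H-E-i\eta)^{-1}u'\rangle|>t\}\big|\le C\|u\|_2\|u'\|_2/t.\tag{3}$$
Constants $C,c>0$ may change from line to line and never depend on $N$ or $W$. We write $\mathbf e_x$ for a basis vector and $H^{(B)}$ for $H$ with the nodes of $B$ removed.

### 2.2 Peak height and fractal dimensions

Put
$$W_*=N^{40\ln d/\ln\ln N}.\tag{4}$$
Note that $W_*=N^{o(1)}$.

**Theorem 1.** For every $d\ge3$, $0<\beta<1$ and $\delta>0$ there is $C_0$ such that, for all large $N$ and all $W\ge W_*$,
$$\mathbb E\,\#\{n:\|\psi_n\|_\infty\le W^{-C_0}\}\le\delta N .$$

**Theorem 2.** For every $0<\delta<1$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, there are $W_0,c>0$ depending on $d,\beta,\delta$ such that, for $W=W(N)\ge W_0$ and any $\lambda_N\to\infty$, the following holds with probability tending to one. At least $(1-\delta)(1-\beta)N$ eigenvectors have $|E_n|<2\sqrt\kappa$ and satisfy

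(a) $\sum_x\psi_n(x)^2\,1\{\psi_n(x)^2\le\lambda_N/N\}\ge1-\delta$;

(b) if $W\to\infty$, also $\|\psi_n\|_\infty\le\min(W,N)^{-c}$.

The band $|E|<2\sqrt\kappa$ contains at most $(1-\beta+4d/W+o(1))N$ eigenvalues, so Theorem 2 covers most of it.

**Corollary 3.** (i) Let $d\ge3$ and $0<\beta<1$ be arbitrary, and let $W_*\le W\le N^{o(1)}$. With probability tending to one, all but $o(N)$ eigenvectors have $D_q=o(1)$ for every fixed $q>1$.

(ii) Let $\kappa\ge\kappa_0(\delta)$ and $W_*\le W\le N$. For large $N$, with probability at least $1-\delta$, at least $(1-2\delta)(1-\beta)N$ band states satisfy $D_q=1-o(1)$ for fixed $0<q<1$, satisfy $D_1\ge1-\delta-o(1)$, and satisfy
$$c\,\frac{\ln W}{\ln N}\le D_q\le\frac{Cq}{q-1}\,\frac{\ln W}{\ln N}\qquad\text{for all }q>1.\tag{5}$$
Here $c$ and $C$ depend on $d,\beta,\delta$.

*Proof.* For $q>1$ we have $\|\psi\|_\infty^{2q}\le\sum_x|\psi(x)|^{2q}\le\|\psi\|_\infty^{2q-2}$. Combine this with Theorem 1, Markov's inequality and Theorem 2(b). For $q\le1$, use Theorem 2(a) with $\lambda_N=\ln N$. ∎

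These are asymptotic statements. The constants are far too large to say anything about the sizes simulated in [7].

## 3 Derivation of the lower bound on the peak height

In this section $W\ge W_*$ and $N$ is large. Let $J=[-W/2+\sqrt W,\,W/2-\sqrt W]$. For an event depending on the energy, write $\mathbf P(\cdot)=\int_J\mathbb P(\cdot)\,dE$.

### 3.1 A sum rule for peaks

For $E\notin\operatorname{spec}H^{(x)}$, let $g_x$ solve $(H-E)g_x=0$ away from $x$, with $g_x(x)=1$. Put $v_x=E-(Ag_x)(x)$. Neither $g_x$ nor $v_x$ depends on $V_x$.

**Lemma 4 (spectral averaging).** If $f(E,\psi)\ge0$ is invariant under rescaling of $\psi$, then
$$\int_{-W/2}^{W/2}\sum_n\psi_n(x)^2f(E_n,\psi_n)\,dV_x=\int 1\{|v_x|\le W/2\}\,f(E,g_x)\,dE.\tag{6}$$

*Proof.* A given $E$ can have an eigenvector not vanishing at $x$ for at most one value of $V_x$. So for almost every $V_x$, the terms on the left come from eigenvalues outside $\operatorname{spec}H^{(x)}$. These are the solutions of $v_x(E)=V_x$. They are simple, with eigenvector proportional to $g_x$. Since $dv_x/dE=\|g_x\|_2^2=\psi_n(x)^{-2}$, a change of variables gives (6). ∎

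Call $x$ a *$\Lambda$-peak* at energy $E$ if some real vector $u$ satisfies
$$u(x)=1,\qquad |u|\le\tfrac12\text{ elsewhere},\qquad\|u\|_2\ge\Lambda,\qquad\|(H-E)u\|_{\ell^2(\{x\}^c)}\le N^{-2}.$$

**Lemma 5 (sum rule).** For $1\le\Lambda\le\sqrt N$,
$$\sum_x\mathbf P(x\text{ is a }\Lambda\text{-peak})\le CNW\Lambda^{-2}.$$

*Proof.* The energies within $4N^{-2}$ of $\operatorname{spec}H^{(x)}$ have measure at most $8/N\le8\Lambda^{-2}$. At any other energy, a peak satisfies $\|g_x-u\|_2\le1/4$. Then $|g_x|$ has its strict maximum at $x$, and $\|g_x\|_2\ge\Lambda/2$. Also $|v_x-E|\le d$, so $|v_x|\le W/2$. Let $\mathcal A_x$ be the event that these three conclusions hold. It does not depend on $V_x$.

Apply (6) with $f=\|\psi\|_2^2\,\psi(x)^{-2}\,1\{|\psi|\text{ has its strict maximum at }x\}$. Each eigenvector has at most one strict maximum, so
$$N\ge\frac\beta W\,\frac{\Lambda^2}4\sum_x\mathbf P(\mathcal A_x).\qquad∎$$

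### 3.2 Dirty stars

Let $S$ be the set of dirty nodes that have no loop and have $d$ distinct neighbours, all dirty. Write $\|\psi\|_S^2=\sum_{y\in S}\psi(y)^2$. Theorem 1 follows from two opposing facts: most eigenvectors reach $S$, and flat eigenvectors avoid it.

**Lemma 6.** For every $\delta>0$ there is $C_1\ge1$ such that, for large $N$,
$$\mathbb E\,\#\{n:\|\psi_n\|_S^2\le W^{-C_1}\}\le\delta N/2.$$

This is proved in Appendix A.

**Proposition 7.** Let $m=3d+5$ and $W^2\le T\le N^{1/(2m)}$. Then
$$\mathbb E\sum_n\|\psi_n\|_S^2\;1\{E_n\in J,\ \|\psi_n\|_\infty\le T^{-m}\}\le CN/T.$$

*Proof of Theorem 1.* Take $T=W^{C_1+1}$ and $C_0=m(C_1+1)$. If $T^m>\sqrt N$ there is nothing to prove, because $\|\psi_n\|_\infty\ge N^{-1/2}$.

Otherwise, Lemma 6 and Proposition 7 bound the expected number of eigenvectors with $E_n\in J$ and $\|\psi_n\|_\infty\le W^{-C_0}$ by $\delta N/2+CN/W$. By Weyl's inequalities and $\|A\|\le d$, the expected number of eigenvalues outside $J$ is $O(N/\sqrt W)$. ∎

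### 3.3 Proof of Proposition 7

We need a small-ball estimate. Let $P$ be a polynomial of total degree $k\ge1$ in independent variables uniform on $[-W/2,W/2]$, affine in each variable. If a monomial of degree $k$ has coefficient $\xi\ne0$, then
$$\mathbb P(|P|\le|\xi|\tau^k)\le2k\tau/W.\tag{7}$$
This follows by induction, writing $P=vQ+Q'$ for a variable $v$ of that monomial.

**Step 1. Removing the dependence on the potentials of the star.** Let $y\in S$ have neighbours $y_1,\dots,y_d$, and put $B=\{y,y_1,\dots,y_d\}$. For $t\in\mathbb R^B$, let $Lt$ be the extension of $t$ that solves $(H-E)Lt=0$ outside $B$. On $B$ we then have $(H-E)Lt=Mt$, where
$$M=V_B-\Sigma,\qquad\Sigma=E-A_{BB}+A_{BB^c}(H^{(B)}-E)^{-1}A_{B^cB}.$$
Note that $L\mathbf e_y=\mathbf e_y$ and $M_{yy_i}=1$. Put
$$h_i=L\mathbf e_{y_i},\qquad a=\max_i\|h_i\|_2,\qquad b=\max_i\|h_i\|_\infty\ge1.$$

Call $y$ *regular* at $E$ if $\|(H^{(B)}-E)^{-1}\|\le N^2$ and $\|\Sigma\|\le T$. By (3), this fails on a subset of $J$ of measure at most $C/T$. Call $y\in S$ *open* if it is regular and $a\ge T^{d+5}b$. Neither property depends on the values $V_B$.

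Suppose $y$ is regular, and let $M'$ be the block of $M$ on $y_1,\dots,y_d$. Then $g_y$ is proportional to $Lt$ with
$$t=(-\det M',\ \operatorname{adj}(M')\mathbf 1).$$
The entries of $M$ are at most $2T$ in modulus, so $\|Lt\|_2\le CT^da$.

Choose $x$ and $i$ with $|h_i(x)|=b$. Then $x\ne y$, and $(Lt)(x)$ is a polynomial of degree $d-1$ in $V_{y_1},\dots,V_{y_d}$, affine in each. The coefficient of $\prod_{j\ne i}V_{y_j}$ is $h_i(x)$. By (7), $\|Lt\|_\infty\ge bT^{1-d}$ except with conditional probability $2d/(TW)$.

Outside this exception, $\|g_y\|_\infty\le T^{-m}\|g_y\|_2$ forces $y$ to be open. Applying (6) at each $y\in S$, we find that the expectation in Proposition 7 is at most
$$CN/T+\sum_y\mathbf P(y\text{ is open}).\tag{8}$$

**Step 2. Traps are abundant.** Let $R=\lceil20\ln N/\ln W\rceil$. By (4), $d^R\le d\sqrt{\ln N}$.

An oriented edge $(r,r')$ is a *trap* at $E$ if the nodes within distance $R$ of $\{r,r'\}$ induce a tree $\mathcal R$, and all of them satisfy $|V_x-E|\ge\sqrt W$.

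With probability $1-O(\ln N/N)$, at least half of the edges have a tree as their $R$-neighbourhood. Given the graph, each such edge is a trap with probability at least
$$(\beta/2)^{|\mathcal R|}\ge e^{-C\sqrt{\ln N}}\ge4/W.$$
The number of traps has conditional variance at most $CNd^{2R}$.

Call $y$ *rich* if at least $N/W$ traps lie at distance greater than $R+2$ from $y$. This property does not depend on $V_B$. Chebyshev's inequality gives
$$\mathbf P(y\text{ is not rich})\le CW^3\ln N/N\le C/T.$$

**Step 3. Attaching a trap creates a peak.** Let $y$ be open, and number its neighbours so that $a=\|h_1\|_2$. Let $(r,r')$ be a trap at distance greater than $R+2$ from $y$. Replace the edges $yy_1$ and $rr'$ by $y_1r$ and $yr'$, and call the new Hamiltonian $\tilde H$.

We claim that, with probability at least $1/2$ over $V_B$, the operator $\tilde H$ has a $T^2$-peak within distance $R$ of $y_1$.

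Put $\theta=W^{-1/3}$. Deleting $rr'$ splits $\mathcal R$ into two trees rooted at $r$ and $r'$. For $x\in\mathcal R$, let $\phi_x$ be supported on the subtree formed by $x$ and its descendants, and let it solve $(H-E)\phi_x=-\mathbf e_x$ on that subtree. Since $|V-E|\ge\sqrt W$ on $\mathcal R$, the tree recursion gives
$$|\phi_x(x')|\le\theta^{1+\operatorname{dist}(x,x')}.$$

Obtain $\tilde M$ from $M$ by setting the entries $(y,y_1)$ and $(y_1,y)$ to zero and adding $\phi_{r'}(r')$ to the entry $(y,y)$. Define
$$t=\operatorname{adj}(\tilde M)\mathbf e_{y_1},\qquad s_{-1}=t_{y_1},\qquad s_0=-\det\tilde M,$$
so that $\tilde Mt=-s_0\mathbf e_{y_1}$.

Both $t_{y_1}$ and $\langle h_1,Lt\rangle$ are polynomials of degree $d$ in $V_B$, affine in each variable. Their coefficients at $\prod_{x\in B\setminus\{y_1\}}V_x$ are $1$ and $a^2$ respectively. Moreover, $\det\tilde M$ is affine in $V_{y_1}$ with slope $t_{y_1}$. By (7), with probability at least $1-(4d+2)/W\ge1/2$,
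$$|s_0|\ge|s_{-1}|\ge1,\qquad\|Lt\|_2\ge a.\tag{9}$$
Assume (9) from now on.

Put $U=b\|t\|_1$, so that $\|Lt\|_\infty\le U$. Regularity gives $b\le dN^2$ and $\|t\|_1\le CT^d$, hence $U\le N^3$. The vector $Lt$ solves the original eigenvalue equation throughout $\mathcal R$. Its modulus at a node of $\mathcal R$ is therefore at most $\theta$ times its largest modulus at a neighbour. It follows that
$$|(Lt)(r)|,\ |(Lt)(r')|\le\theta^{R}U.$$

Fix a descending path $r=r_0,r_1,\dots,r_R$. With sums running over the children $x\ne r_{j+1}$ of $r_j$, put
$$\chi_j=\mathbf e_{r_j}+\sum_x\phi_x,\qquad\alpha_j=V_{r_j}-E+\sum_x\phi_x(x),\qquad s_{j+1}=-\alpha_js_j-s_{j-1}.$$
Since $\sqrt W-1\le|\alpha_j|\le W+1$, induction from (9) gives
$$\theta^{-1}|s_j|\le|s_{j+1}|\le2W|s_j|\qquad(j\ge0).$$

Let $k\ge0$ be the first index with $|s_k|\ge10U$. Then $k\le\lceil10\ln N/\ln W\rceil$, so $k<R$ and $\theta^{R-k}\le N^{-3}$. Also
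$$|s_k|\le\max(|s_0|,20WU)\le bT^{d+2}.$$
Define
$$u=Lt+t_y\phi_{r'}+\sum_{j=0}^ks_j\chi_j+s_k\phi_{r_{k+1}}.\tag{10}$$
We check the three properties of a peak at $r_k$.

*Maximum.* The terms added to $Lt$ have disjoint supports. Hence $0.9|s_k|\le|u(r_k)|\le1.1|s_k|$, and $|u|\le(0.1+\theta)|s_k|$ elsewhere.

*Norm.* We have $\|u-Lt\|_2\le\sqrt{|\mathcal R|}\,|s_k|\le T|s_k|$. Openness gives $a\ge T^3|s_k|$. By (9), $\|u\|_2\ge T^2|u(r_k)|$.

*Equation.* The identity $\tilde Mt=-s_0\mathbf e_{y_1}$ and the recursion for $s_j$ cancel all terms of $(\tilde H-E)u$ away from $r_k$, with two exceptions.

- At $y,y_1,r,r'$ there remain terms $\pm(Lt)(r)$ or $\pm(Lt)(r')$.
- At the outer neighbours of the leaves of $\mathcal R$ there remain the leaf values of $u-Lt$.

Each remaining entry is at most $C\theta^{R-k}|s_k|$. Their total $\ell^2$ norm is therefore at most $N^{-2}|u(r_k)|$.

Thus $u/u(r_k)$ shows that $r_k$ is a $T^2$-peak, which proves the claim.

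**Step 4. Counting.** The switching in Step 3 exchanges the partners of a half-edge $\mathfrak h$ at $y_1$ and a half-edge $\mathfrak h'$ at $r'$. For fixed $\mathfrak h,\mathfrak h'$, this operation preserves the law of the model. The original pairing and $\mathfrak h$ determine $y$. Therefore
$$\frac N{2W}\sum_y\mathbf P(y\text{ is open and rich})\le\sum_{\mathfrak h,\mathfrak h'}\mathbf P\big(H\text{ has a }T^2\text{-peak within distance }R\text{ of the node of }\mathfrak h\big).$$
By Lemma 5, the right side is at most $CNd^R\cdot NWT^{-4}$. Since $W^2\le T$ and $d^R\le T$, the sum on the left is at most $CN/T$. Together with (8) and Step 2, this proves Proposition 7. ∎

## 4 Extended states and the matching upper bound

### 4.1 The cavity equation down to the level spacing

Put $p=1-\beta$ and $K=d-1$. Let $z=E+i\eta$ and $\zeta=z/\sqrt\kappa$, and let $G=(H-z)^{-1}$. In this section $\mathbf P$ and $\mathbf E$ include integration over $E\in[-d,d]$, or over a stated subinterval.

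For a half-edge $\mathfrak h$, let $\Gamma_{\mathfrak h}$ be the diagonal resolvent entry at its node after its edge has been deleted. Let $\nu$ and $\bar\nu$ be the empirical distributions of $\sqrt\kappa\,\Gamma_{\mathfrak h}$ and $\sqrt\kappa\,G_{xx}$. Let $\Phi_l\nu$ be the law of
$$\Big(\frac V{\sqrt\kappa}-\zeta-\frac1\kappa\sum_{i=1}^lX_i\Big)^{-1},$$
where the $X_i$ are independent with law $\nu$, and $V$ is an independent single-node potential.

We will use the following *cutting construction*. Choose independent uniform half-edges $\mathfrak h_1,\dots,\mathfrak h_r$, at nodes $x_i$, with partners at nodes $x_i'$. Their edges are distinct except with probability $O(r^2/N)$. Given that they are distinct, the $2r$ ends form a uniformly random list of distinct half-edges, and the other half-edges are uniformly paired. In particular, the $2r$ ends are exchangeable.

Let $G^-$ be the resolvent with all $r$ edges deleted, and $G^{(i)}$ the resolvent with only the $i$-th deleted. Then
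$$G^-_{x_iv}=G^{(i)}_{x_iv}+\sum_{j\ne i}\big(G^{(i)}_{x_ix_j}G^-_{x_j'v}+G^{(i)}_{x_ix_j'}G^-_{x_jv}\big).\tag{11}$$

**Lemma 8.** Let $f$ be Lipschitz with compact support, and let $1/N\le\eta\le d$. Uniformly in $W$,
$$\mathbf E|\nu(f)-\Phi_K\nu(f)|^2+\mathbf E|\bar\nu(f)-\Phi_d\nu(f)|^2\le C(N\eta)^{-c}.$$

This is proved in Appendix B.

Fix $0<\gamma<1$ and let $\mathcal D=\{|\operatorname{Re}\zeta|\le2-\gamma,\ 0<\operatorname{Im}\zeta\le1\}$. Let $\mathfrak m(\zeta)$ be the root of $\mathfrak m^2+\zeta\mathfrak m+1=0$ in the upper half-plane. On $\mathcal D$ we have $|\mathfrak m|\le1$ and $\operatorname{Im}\mathfrak m\ge4c_0$ for some $c_0=c_0(\gamma)>0$. Put $\rho=4/c_0$.

Choose two compactly supported Lipschitz functions with values in $[0,1]$:

- $\chi$ equals $1$ for $|X|\le\rho$ and vanishes for $|X|\ge2\rho$;
- $f_0$ equals $1$ on $\{\operatorname{Im}X\ge3c_0,\ |X|\le2\}$ and vanishes for $\operatorname{Im}X\le2c_0$.

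Let $\mathcal F=\{\chi,\ X\chi,\ |X|^2\chi,\ f_0\}$ and $f_*=\chi\operatorname{Im}X$.

**Lemma 9.** For $\kappa\ge\kappa_0(\gamma)$ there are $\tau,W_0>0$ with the following property. Let $W\ge W_0$ and $\zeta\in\mathcal D$. Let $\nu$ be a probability measure on the upper half-plane with $|\nu(f)-\Phi_K\nu(f)|\le\tau$ for all $f\in\mathcal F$. If $\operatorname{Im}\zeta=1$ or $\nu(\operatorname{Im}X\ge c_0)\ge p/2$, then
$$\nu(\operatorname{Im}X\ge2c_0)\ge p/2,\qquad\Phi_d\nu(f_*)\ge p(\operatorname{Im}\mathfrak m-\gamma).$$

*Proof.* Here $o(1)$ refers to $\kappa\to\infty$, with $\tau$ and $1/W$ sufficiently small in terms of $d$ and $\beta$. Let $s=\kappa^{-1}\sum_{i\le K}X_i$.

By Chernoff's bound, $\operatorname{Im}(\zeta+s)\ge c_0/4$ except with probability $e^{-\kappa/16}$. So the output of $\Phi_K$ at a clean node has modulus at most $\rho$, with the same exception. At a dirty node its modulus exceeds $t$ with probability at most $2\sqrt\kappa/(Wt)$. Hence
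$$K\nu(1-\chi)=o(1),\qquad\nu(|X|^2\chi)\le5\rho^2p.$$

Keep each term $X_i$ with probability $\chi(X_i)$. This changes $s$ with probability $o(1)$. The thinned sum has mean $\bar s=\nu(X\chi)/p$ and variance at most $5\rho^2/\kappa$. Thus $s-\bar s\to0$ in probability, and the same holds with $d$ terms.

The hypothesis for $f=X\chi$ now gives $\bar s=-(\zeta+\bar s)^{-1}+o(1)$, with $\bar s$ bounded. Therefore $(\bar s-\mathfrak m)(\bar s-1/\mathfrak m)=o(1)$. Since $\operatorname{Im}\bar s\ge0$ and $\operatorname{Im}(1/\mathfrak m)\le-4c_0$, we get $\bar s=\mathfrak m+o(1)$.

So the output at a clean node is $\mathfrak m+o(1)$ in probability, under both $\Phi_K$ and $\Phi_d$. Testing against $f_0$ and $f_*$ gives the two conclusions. ∎

Put $\eta_j=2^{-j}\sqrt\kappa$ and $I=\{|E|\le(2-\gamma)\sqrt\kappa\}$. Halving $\eta$ reduces $\operatorname{Im}\Gamma_{\mathfrak h}$ by at most a factor of two. Lemma 9 can therefore be iterated, starting at $j=0$. By Lemma 8, the exceptional measures form a geometric series.

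We conclude that for $\eta=\eta_j\ge1/N$ and $E\in I$, outside a set of $\mathbf P$-measure $C(N\eta)^{-c}$,
$$\nu(\operatorname{Im}X\ge2c_0)\ge p/2,\qquad\bar\nu(f_*)\ge p(\operatorname{Im}\mathfrak m-2\gamma).\tag{12}$$

### 4.2 The weight on small entries

We prove Theorem 2(a) with additional information on the energies. Let $I'\subset I$ be deterministic with $|I\setminus I'|\le\gamma$. We may assume $\lambda_N\le\ln N$. Take $\eta=\eta_j$ within a factor of two of $\sqrt{\lambda_N}/N$.

With probability tending to one, (12) fails on a set of energies of measure at most $\gamma$. Integrating and using the semicircle law gives
$$\frac1\pi\int_{I'}\sum_x\operatorname{Im}G_{xx}\;1\{\sqrt\kappa\,|G_{xx}|\le2\rho\}\,dE\ge(1-O(\gamma))\,pN.\tag{13}$$
In this subsection the constants in $O(\gamma)$ are absolute.

Expand
$$\operatorname{Im}G_{xx}=\sum_n\frac{\psi_n(x)^2\,\eta}{(E-E_n)^2+\eta^2}.$$
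Each pair $(n,x)$ contributes at most $\psi_n(x)^2$ to (13). It contributes only $o(1)\psi_n(x)^2$ in two cases. The first is $\operatorname{dist}(E_n,I')>N^{-1/4}$. The second is $\psi_n(x)^2>\lambda_N/N$, because the indicator then forces $|E-E_n|\ge c\lambda_N^{1/4}\eta$.

Let $w_n\le1$ be the sum in Theorem 2(a). We have shown that
$$\sum_{n:\ \operatorname{dist}(E_n,I')\le N^{-1/4}}w_n\ge(1-O(\gamma))\,pN.$$
All these eigenvalues lie in $(-2\sqrt\kappa,2\sqrt\kappa)\subset[-d,d]$. By Weyl's inequalities, there are at most $\#\{x:|V_x|\le2d\}$ of them. If $W_0$ is large, this number is at most $(1+\gamma)pN$ with probability tending to one.

Take $\gamma$ to be a small multiple of $\delta^2$. Then at least $(1-\delta/2)pN$ eigenvectors satisfy (a) and have energy within $N^{-1/4}$ of $I'$.

### 4.3 The upper bound on the peak height

Now let $W\to\infty$. Let $\eta$ be the largest $\eta_j\le\min(W,N)^{-\alpha}$, where $0<\alpha\le1/100$ will be small in terms of $d,\beta,\delta$. Put $\ell=2\lfloor\ln(1/\eta)/40\rfloor$.

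Call a clean induced tree $\mathcal T$ with $\ell$ nodes *hot* at $E$ if $|G_{xx}(E+i\eta)|\ge\eta^{-1/3}/2$ at all its nodes.

**Hot trees are rare.** Condition on a specified clean induced tree $\mathcal T$ with $\ell$ nodes. It has $2r=(d-2)\ell+2$ free half-edges. Up to an error $O(r^2/N)$ in total variation, the conditional law is obtained by cutting $r$ edges in the model on the other $N-\ell$ nodes and attaching the ends to $\mathcal T$.

All resolvents have norm at most $1/\eta$, and $x_j$ and $x_j'$ are each uniform given $G^{(i)}$ and $x_i$. By (11) and exchangeability, the differences $G^-_{x_ix_i}-\Gamma_{\mathfrak h_i}$ and the entries of $G^-$ between different ends have mean modulus at most $Cr\eta^{-2}N^{-1/2}$. They are all at most $N^{-1/4}$ except with probability $N^{-1/5}$.

On that event, Schur's formula gives $G_{xx}=(A_{\mathcal T}-z-D)^{-1}_{xx}+o(1)$ for $x\in\mathcal T$. Here $D$ is diagonal, and $D_{xx}$ is the sum of the diagonal entries of $G^-$ at the ends attached to $x$. Since
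$$|(A_{\mathcal T}-z-D)^{-1}_{xx}|\le1/\operatorname{Im}D_{xx},$$
the tree is not hot if some $\sqrt\kappa\operatorname{Im}\Gamma_{\mathfrak h_i}\ge2c_0$.

The $\mathfrak h_i$ are independent. Applying (12) to the model on $N-\ell$ nodes, we find that the conditional $\mathbf P$-measure of being hot, over $E\in I$, is at most
$$C(1-p/2)^r+CN^{-c}\le Ce^{-\kappa\ell/8}+CN^{-c}.$$

A node lies in at most $(ed)^\ell$ connected sets of size $\ell$. The expected number of clean trees of that size is therefore at most $N(edp)^\ell\le N(5\kappa)^\ell$. Let $Z(E)$ be the number of nodes that lie in hot trees. For $\kappa\ge1000$ and small $\alpha$, we obtain
$$\mathbb E\int_IZ(E)\,dE\le N\eta^2.\tag{14}$$

**A high peak requires a hot tree.** There are at most $4^\ell$ trees with at most $\ell$ nodes. Let $I'$ consist of the points of $I$ at distance at least $2\eta^{1/8}$ from their spectra and from $\partial I$. Then $|I\setminus I'|\to0$. Take the eigenvectors supplied by Section 4.2 for this $I'$.

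Each of them has weight at most $C/W$ on the nodes with $|V_x|\ge\sqrt W$, by the eigenvalue equation. The expected number of other dirty nodes is at most $2N/\sqrt W$. So, after discarding an expected $o(N)$ eigenvectors, we have $|\psi_n|<\eta^{1/3}$ on all dirty nodes.

Suppose $|\psi_n(x)|\ge\eta^{1/8}$. For a given $x$ this can hold for at most $\eta^{-1/4}$ eigenvectors. For small $\alpha$, after discarding another expected $o(N)$ eigenvectors, we may assume that the $\ell$-neighbourhood of $x$ is a tree.

Let $\mathcal U$ be the component of $x$ in $\{|\psi_n|\ge\eta^{1/3}\}$. It is clean. If $|\mathcal U|<\ell$, then it is a tree and
$$\eta^{1/4}\le\|(A_{\mathcal U}-E_n)\psi_n|_{\mathcal U}\|_2\le d\sqrt\ell\,\eta^{1/3},$$
which is impossible for large $N$. So $x$ lies in a tree of $\ell$ nodes inside $\mathcal U$. This tree is hot for all $E$ with $|E-E_n|\le\eta$.

The number of such eigenvectors is thus at most $\eta^{-5/4}\int_IZ\,dE$, whose expectation is $o(N)$ by (14). All the remaining eigenvectors satisfy $\|\psi_n\|_\infty<\eta^{1/8}\le\min(W,N)^{-\alpha/8}$. This completes the proof of Theorem 2. ∎

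## 5 Conclusion

The criterion $D_2>0$ for robust extended states cannot hold uniformly in the disorder amplitude. It fails for almost all states when $W_*\le W\le N^{o(1)}$, at every point with $d\ge3$ and $0<\beta<1$. For large clean branching number, the dimensions of most band states in that range jump from $1$ to $0$ as $q$ crosses $1$. Raising the disorder to a small power of $N$ then increases $D_2$ to a value strictly between $0$ and $1$.

Several questions remain open. We have not determined $D_q$ for $q>1$ at fixed $W$, the optimal constants in (5), or any delocalization bound near the percolation threshold. The largest dirty balls have radius of order $\ln\ln N$. This suggests, but does not prove, that (4) is the true onset of the collapse up to the constant in the exponent. It would also be interesting to know whether the collapse carries over to the dense complementary graphs studied in [7].

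## References

1. A. De Luca, B. Altshuler, V. Kravtsov and A. Scardicchio, Phys. Rev. Lett. **113**, 046806 (2014).
2. K. S. Tikhonov, A. D. Mirlin and M. A. Skvortsov, Phys. Rev. B **94**, 220203 (2016).
3. J. Huang and H.-T. Yau, *Spectrum of random d-regular graphs up to the edge*, Comm. Pure Appl. Math. **77** (2024).
4. N. Anantharaman and M. Sabri, *Quantum ergodicity for the Anderson model on regular graphs*, J. Math. Phys. **58** (2017).
5. S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.
6. O. Valba and A. Gorsky, JETP Lett. **116**, 398 (2022).
7. D. Kochergin, I. M. Khaymovich, O. Valba and A. Gorsky, *Robust extended states in Anderson model on partially disordered random regular graphs*, arXiv:2309.05691.
8. L. F. Cugliandolo, G. Schehr, M. Tarzia and D. Venturelli, *Multifractal phase in the weighted adjacency matrices of random Erdös–Rényi graphs*, arXiv:2404.06931.
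9. J. W. Baron and T. Rogers, *Local density of states distribution and multifractal eigenvectors of weighted random networks via the cavity approach*, arXiv:2606.10915.
10. C. Bordenave, *On quantum percolation in finite regular graphs*, arXiv:1409.2000.
11. A. Arras and C. Bordenave, Comm. Math. Phys. **403**, 495 (2023).
12. B. Simon and T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986).
13. W. Lück, Geom. Funct. Anal. **4**, 455 (1994).
14. R. Bauerschmidt, J. Huang and H.-T. Yau, *Local Kesten–McKay law for random regular graphs*, Comm. Math. Phys. **369** (2019).
15. N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (1999).
16. L. H. Loomis, Bull. Amer. Math. Soc. **52**, 1082 (1946).
17. B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

## Appendix A. Most eigenvectors reach the dirty stars

We prove Lemma 6. Let $Q_i(s)$ be the $i$-th Chebyshev polynomial evaluated at $s/2d$, and put
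$$k_j(s,s')=\frac1j\sum_{i<j}Q_i(s)Q_i(s').$$
On $[-d,d]^2$ we have $|k_j|\le1$. As $j\to\infty$, we have $k_j(s,s)\to1/2$ uniformly, and $k_j(s,s')\to0$ for $s\ne s'$. Define the positive semidefinite matrix
$$Y(V)=\frac1j\sum_{i<j}Q_i(A+V)\,1_S\,Q_i(A+V).$$

**Zero potential.** Write
$$Y(0)=\sum_{y\in S}Y_y,\qquad Y_y=\frac1j\sum_{i<j}Q_i(A)\mathbf e_y\mathbf e_y^{T}Q_i(A).$$
For large $j$, the sum over all nodes satisfies $1/4\le\sum_yY_y\le1$. Moreover $\|Y_y\|_{HS}^2=\iint k_j^2\,d\mu_y\,d\mu_y\le1$, where $\mu_y$ is the spectral measure of $A$ at $y$.

If the $j$-neighbourhood of $y$ is a tree, this integral equals its value $\varepsilon_j$ for the Kesten–McKay law [17]. That law has no atoms, so $\varepsilon_j\to0$.

Given the graph, the events $y\in S$ are independent at distance greater than two. They have probability $\sigma=\beta^{d+1}$, apart from an expected $O(1)$ nodes with loops or multiple edges. Hence
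$$\mathbb E\Big\|Y(0)-\sigma\sum_yY_y\Big\|_{HS}^2\le C(d)\,\varepsilon_jN+O_j(1).$$

Fix $j$ so large that the expected number of eigenvalues of $Y(0)$ below $\sigma/8$ is at most $\delta N/4$. Then, for $0<\tau\le1$,
$$\mathbb E\ln\det(Y(0)+\tau)\ge\tfrac14\delta N\ln\tau-CN.$$

**Restoring the potential.** Fix the graph and the set of dirty nodes. Then $\det(Y(V)+\tau)$ is a polynomial whose degree in each $V_x$ is bounded in terms of $d$ and $j$. Indeed, $V_x$ occurs only in rows within distance $2j$ of $x$.

For any polynomial $P$ in one variable,
$$\frac1W\int_{-W/2}^{W/2}\ln|P(v)|\,dv\ge\ln|P(0)|-\deg P.$$
This follows by factorization from $\frac12\int_{-1}^1\ln|v-\xi|\,dv\ge\ln|\xi|-1$, valid for all $\xi\in\mathbb C$. Applying it to one variable at a time gives
$$\mathbb E\ln\det(Y(V)+\tau)\ge\tfrac14\delta N\ln\tau-CN.$$

**Counting eigenvectors.** We have
$$\langle\psi_n,Y(V)\psi_n\rangle=k_j(E_n,E_n)\,\|\psi_n\|_S^2\le W^{2j}\|\psi_n\|_S^2.$$
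Let $n_0$ be the number of eigenvectors with $\|\psi_n\|_S^2\le\tau W^{-2j}$. Hadamard's inequality in the basis $(\psi_n)$ gives
$$\ln\det(Y(V)+\tau)\le n_0\ln\tau+N\ln(2W^{2j}).$$
Take $\tau=W^{-12j/\delta}$. Comparing the last two bounds on the determinant yields $\mathbb En_0\le\delta N/2$ for large $W$. This proves Lemma 6 with $C_1=2j+12j/\delta$. ∎

## Appendix B. The cavity equation for a single sample

We prove Lemma 8, and may take $f$ real. Call a random quantity $\xi$ *small* if $\mathbf E\min(1,|\xi|)\le C(N\eta)^{-c}$. Finite sums of small quantities are small. We use two further rules.

1. The product of a small quantity and a resolvent entry is small. This follows from (3) by truncating the entry.
2. An entry $G_{xx'}$ is small if $x'$ is uniform given the matrix and $x$. This follows from $\int\sum_{x'}|G_{xx'}|^2\,dE=\pi/\eta$.

Apply the cutting construction with $r=d$ to a sample $\omega$. Join a new node $o$ to the ends $x_i$, and a new node $o'$ to the ends $x_i'$. Give $o$ and $o'$ independent potentials. Up to $O(1/N)$ in total variation, the resulting sample $\omega^+$ is the model on $N+2$ nodes.

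**The new node obeys the cavity recursion.** By (11) and the two rules, $G^-_{x_ix_i}-\Gamma_{\mathfrak h_i}$ is small, and so is $G^-_{x_ix_j}$ for $i\ne j$. By exchangeability, every entry of $G^-$ between two different ends is small. This includes the two ends of a single cut edge.

Let $\hat G$ be the resolvent of $\omega^+$ with $o$ removed. Schur's formula gives
$$\hat G_{x_ix_j}=G^-_{x_ix_j}+\Big(\sum_lG^-_{x_ix_l'}\Big)\hat G_{o'o'}\Big(\sum_lG^-_{x_l'x_j}\Big),$$
and the second term is small. Let $\Gamma^+$ be the cavity function of the last half-edge of $o$ in $\omega^+$. Applying Schur's formula at $o$ shows that
$$\frac1{\Gamma^+}-\Big(V_o-z-\sum_{i\le K}\Gamma_{\mathfrak h_i}(\omega)\Big)\quad\text{is small}.$$
The same holds for $G_{oo}(\omega^+)$, with $d$ terms in the sum.

**The empirical laws barely change.** Let $\mathfrak h$ be an independent uniform half-edge of $\omega$. Regard $o$ and $o'$ as isolated nodes of $\omega$. The resolvent identity writes $\Gamma_{\mathfrak h}(\omega^+)-\Gamma_{\mathfrak h}(\omega)$ as a sum of boundedly many products, each of a resolvent entry and an entry covered by rule 2. So this difference is small. The same holds for $G_{xx}$ at a uniform node.

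Both $f$ and $s\mapsto f(1/s)$ are bounded and Lipschitz. Hence $\nu(f)$, $\bar\nu(f)$ and $\Phi_l\nu(f)$ change by small amounts from $\omega$ to $\omega^+$.

**Second moment.** Put $F=\nu(f)-\Phi_K\nu(f)$. The model and $F$ are invariant under relabelling, so
$$\mathbf E\,F(\omega^+)^2=\mathbf E\Big[F(\omega^+)\big(f(\sqrt\kappa\,\Gamma^+)-\Phi_K\nu_{\omega^+}(f)\big)\Big]+O(1/N).$$
At a cost $C(N\eta)^{-c}$, replace $\omega^+$ by $\omega$ on both sides, and replace $\Gamma^+$ by $(V_o-z-\sum_{i\le K}\Gamma_{\mathfrak h_i}(\omega))^{-1}$.

Given $\omega$, the last factor on the right then has mean zero, by the definition of $\Phi_K$. Thus $\mathbf EF(\omega)^2\le C(N\eta)^{-c}$. The argument for $\bar\nu(f)-\Phi_d\nu(f)$ is identical, with $G_{oo}$ in place of $\Gamma^+$. ∎
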